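# A Short Convergence Proof for the SQP-Method in Uniformly Convex Problems with Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kredler's SQP-method minimizes a twice continuously differentiable function under linear constraints, using the exact Hessian and Armijo–Goldstein stepsizes. If the function is uniformly convex on the feasible part of the starting level set, the iterates converge to the solution. The rate is quadratic if the Hessian is also Lipschitz continuous near the solution. We derive this known theorem from two elementary estimates. The first shows, before anything is known about convergence, that only finitely many steps are damped. The second yields both the convergence and its rate. No lower bound for the stepsizes, perturbation theory, strict complementarity or independence of the active constraints is needed.

**Key Words:** Restricted maximum likelihood (ML-) estimation, generalized linear models (GLM), SQP-method, Armijo–Goldstein rule, uniform convexity, global and quadratic convergence.

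## 1 Restricted ML-estimation and Newton's Method

Consider a GLM with natural link function, observations $y_t$ and covariates $z_t\in\mathbb R^p$. Up to a constant, its negative log-likelihood is

$$F(x)=\sum_{t=1}^T\bigl\{d(z_t^Tx)-y_t\,z_t^Tx\bigr\},\tag{1}$$

where $d$ is the cumulant function and $x$ the parameter vector. Order or sign restrictions on the parameters lead to the problem

$$\min\{F(x)\mid x\in R\},\qquad R:=\{x\in\mathbb R^p\mid Ax\le b\}.\tag{2}$$

[Kredler (1996)] solves (2) by a sequence of quadratic programs, under the standing hypothesis that $F$ is uniformly convex on the feasible part of the starting level set. His theorem 2.8 gives global convergence by an indirect argument modelled on [Ritter (1982)]. His theorem 2.13 gives the quadratic rate for a locally Lipschitz Hessian. It also assumes strict complementarity and independent active constraints, and it relies on the perturbation theory of [Robinson (1974)].

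These two additional assumptions are known to be dispensable. The analysis of Newton's method on convex sets goes back to [Levitin & Polyak (1966)] and, with a stepsize rule, to [Dunn (1980)]. The simplest treatment known to us is that of [Lee, Sun & Saunders (2014)], who assume a Lipschitz continuous gradient and also allow a nonsmooth convex term in the objective. Once descent is established, their proof has four stages:

1. A first order estimate bounds the stepsizes from below, so that the search directions tend to zero.
2. From this one passes to the convergence of the iterates.
3. A second order estimate shows that stepsize 1 is eventually accepted.
4. The nonexpansiveness of scaled proximal mappings gives the rate.

Here stages 1 and 3 are replaced with one application of Taylor's formula: *a damped step is longer than a fixed radius, and only finitely many steps can be that long.* Stages 2 and 4 are replaced with one inequality, (11), which bounds the error after a full step by a multiple of the *smaller* of the step length and the present error. The first bound gives convergence and the second gives the rate.

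Our contribution is this shorter proof. Its ingredients have the following precedents.

- [Royer & Wright (2018)], lemma 3, show that a rejected Newton step is long and leads to a fixed decrease. They treat unconstrained problems with Lipschitz Hessian and a cubic acceptance test.
- Kredler also bounds the length of damped steps from below, but by a radius that depends on the tolerance in his indirect argument.
- Comparisons of neighbouring Hessians such as (5) are called local stability in [Karimireddy, Stich & Jaggi (2018)].
- Adding two optimality conditions, as we do for (11), is a standard device; see e.g. lemma 2.1 of [Lee & Wright (2026)].

Section 2 contains the complete proof. Section 3 applies it to a model in which strict complementarity fails.

## 2 SQP-Algorithm, Convergence Proof

Let $F\in C^2(\mathbb R^p)$ be arbitrary, with gradient $g$ and Hessian $G$. Fix $x_0\in R$ and put

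$$D:=\{x\in R\mid F(x)\le F(x_0)\}.$$

Norms are Euclidean or spectral, and $B\preceq C$ means that $C-B$ is positive semidefinite. We write $g_j:=g(x_j)$ and $G_j:=G(x_j)$.

**Def. 2.1 (Uniform Convexity)**

*$F$ is **uniformly convex** on $D$ if $D$ is convex and there are $0<\mu\le\eta$ with*

$$\mu I\preceq G(u)\preceq\eta I\qquad\text{for all } u\in D.$$

This is exactly Kredler's standing hypothesis. No convexity is required outside $D$.

We use the first order condition for a minimum: if $v$ minimizes a differentiable function $f$ on the convex set $R$, then

$$\nabla f(v)^T(v-y)\le0\qquad\text{for all } y\in R.\tag{3}$$

For the statements about multipliers we also use its Kuhn–Tucker form, which for linear constraints needs no regularity assumption. With $a_k^T$ denoting the rows of $A$, it says that there is a $\lambda\le0$ with $\nabla f(v)=A^T\lambda$ and $\lambda_k(a_k^Tv-b_k)=0$ for all $k$. For $f=F$, a feasible $v$ with this property is called **stationary**.

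### 2.1 Descent and Global Convergence

**Algorithm SQP**

Choose $0<\delta<\frac12$ and repeat for $j=0,1,2,\dots$

**Step 1:** *Search Direction.* Compute

$$s_j:=\arg\min_s\{-g_j^Ts+\tfrac12s^TG_js\mid x_j-s\in R\}.$$

**Step 2:** *Stepsize.* Let $\sigma_j$ be the first of the numbers $\sigma=1,\frac12,\frac14,\dots$ with

$$F(x_j)-F(x_j-\sigma s_j)\ge\delta\,\sigma\,g_j^Ts_j.\tag{4}$$

**Step 3:** *Update.* Put $x_{j+1}:=x_j-\sigma_js_j$.

In practice one stops when $s_j=0$. To avoid a case distinction we let the algorithm continue; the sequence is then constant and $\sigma_j=1$.

**Theorem 2.2 (Descent, Stepsize 1)**

*Let $F$ be uniformly convex on $D$. Then (2) has a solution and algorithm SQP is well defined. The iterates lie in $D$, and $F(x_{j+1})<F(x_j)$ unless $s_j=0$. Moreover, $\sigma_j=1$ for all large $j$, and $s_j\to0$.*

**Proof:**

For $x\in D$, Taylor's formula gives

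$$0\ge F(x)-F(x_0)\ge g_0^T(x-x_0)+\tfrac\mu2\|x-x_0\|^2.$$

So the closed set $D$ is bounded. Thus $F$ has a minimizer on $D$, and this point solves (2).

Since $G$ is uniformly continuous on a compact neighbourhood of $D$, there is a $\rho>0$ such that

$$G(u)\preceq G(x)+(1-2\delta)\mu I\preceq2(1-\delta)\,G(x)\qquad\text{for } x\in D,\ \|u-x\|\le\rho.\tag{5}$$

Suppose that $x_j\in D$. Then $G_j$ is positive definite, so $s_j$ exists and is unique. Condition (3) for the subproblem, in the variable $v=x_j-s$, reads

$$(g_j-G_js_j)^T(x_j-s_j-y)\le0\qquad\text{for all } y\in R.\tag{6}$$

The choice $y=x_j$ gives

$$g_j^Ts_j\ge s_j^TG_js_j\ge\mu\|s_j\|^2.\tag{7}$$

*Every $\sigma\in(0,1]$ with $\|\sigma s_j\|\le\rho$ satisfies (4).* Indeed, for some $u\in[x_j,x_j-\sigma s_j]$ we have, by (5) and (7),

$$F(x_j)-F(x_j-\sigma s_j)=\sigma g_j^Ts_j-\tfrac12\sigma^2s_j^TG(u)s_j\ \ge\ \sigma g_j^Ts_j-(1-\delta)\sigma^2g_j^Ts_j\ \ge\ \delta\sigma g_j^Ts_j.$$

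Hence Step 2 terminates. If $\sigma_j<1$, then $2\sigma_j$ was rejected, so

$$\sigma_j<1\quad\Longrightarrow\quad\|x_j-x_{j+1}\|>\rho/2.\tag{8}$$

The point $x_{j+1}\in[x_j,x_j-s_j]$ is feasible, and (4) and (7) give

$$F(x_j)-F(x_{j+1})\ge\delta\mu\,\sigma_j\|s_j\|^2\ge\delta\mu\,\|x_j-x_{j+1}\|^2.\tag{9}$$

By induction all iterates exist and lie in $D$. As $F$ is bounded below on $D$, (9) forces $x_j-x_{j+1}\to0$. By (8), $\sigma_j=1$ for all large $j$, and then $s_j=x_j-x_{j+1}\to0$. □

**Theorem 2.3 (Global Convergence)**

*Let $F$ be uniformly convex on $D$. Then the solution $\bar x$ of (2) is unique and stationary, and*

$$\|x_j-\bar x\|\le\frac\eta\mu\,\|s_j\|\to0.\tag{10}$$

*In particular, $s_j=0$ implies $x_j=\bar x$. For any Kuhn–Tucker multipliers $\lambda_j$ of the subproblems, the Lagrangian $L(x,\lambda):=F(x)-\lambda^T(Ax-b)$ satisfies $\nabla_xL(x_j,\lambda_j)\to0$.*

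**Proof:**

Let $\bar x$ be any solution of (2); it lies in $D$. Put

$$e_j:=x_j-\bar x,\qquad w_j:=e_j-s_j,\qquad H_j:=\int_0^1G(\bar x+te_j)\,dt.$$

Then $g_j-g(\bar x)=H_je_j$, and $\mu I\preceq H_j\preceq\eta I$ because $D$ is convex.

Add (6) with $y=\bar x$ to (3) with $f=F$, $v=\bar x$ and $y=x_j-s_j$. The result is

$$(H_je_j-G_js_j)^Tw_j\le0.$$

The vector in parentheses can be written in two ways:

$$H_je_j-G_js_j\;=\;H_jw_j+(H_j-G_j)s_j\;=\;G_jw_j+(H_j-G_j)e_j.$$

Both $w_j^TH_jw_j$ and $w_j^TG_jw_j$ are at least $\mu\|w_j\|^2$. The Cauchy–Schwarz inequality, applied to each of the two forms, therefore gives

$$\boxed{\ \mu\,\|w_j\|\le\|H_j-G_j\|\cdot\min\{\|s_j\|,\|e_j\|\}\ }\tag{11}$$

Since $\|H_j-G_j\|\le\eta-\mu$, we obtain $\|e_j\|\le\|s_j\|+\|w_j\|\le\frac\eta\mu\|s_j\|$. With theorem 2.2 this is (10).

The solution is unique because a sequence has only one limit, and it is stationary by the Kuhn–Tucker form of (3). For the subproblem that form reads $g_j-G_js_j=A^T\lambda_j$. Hence $\nabla_xL(x_j,\lambda_j)=G_js_j\to0$. □

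### 2.2 Convergence Rate

**Theorem 2.4 (Superlinear and Quadratic Convergence)**

*If $F$ is uniformly convex on $D$, then $x_j\to\bar x$ superlinearly. If, in addition, $G$ has a Lipschitz constant $M$ in a neighbourhood of $\bar x$, then*

$$\|x_{j+1}-\bar x\|\le\frac M{2\mu}\,\|x_j-\bar x\|^2\qquad\text{for all large } j.$$

**Proof:**

For large $j$ we have $\sigma_j=1$, that is, $w_j=e_{j+1}$. So (11) gives

$$\mu\|e_{j+1}\|\le\|H_j-G_j\|\,\|e_j\|.$$

Both $H_j$ and $G_j$ tend to $G(\bar x)$, which proves the first claim. In the Lipschitz case, $\|H_j-G_j\|\le\int_0^1M(1-t)\|e_j\|\,dt=\frac M2\|e_j\|$ for large $j$. □

This completes the proof of global and quadratic convergence. The identification of the active constraints, which Kredler obtains from [Robinson (1974)] on the way to the rate, now follows as a consequence.

**Corollary 2.5 (Active Constraints, Lagrange Multipliers)**

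*Let $F$ be uniformly convex on $D$, and let the rows of $A$ that are active at $\bar x$ be linearly independent. Then $\lambda_j$ converges to the multiplier vector $\bar\lambda$ of $\bar x$. For all large $j$,*

- *$a_k^T\bar x<b_k$ implies $a_k^Tx_j<b_k$ and $(\lambda_j)_k=0$;*
- *$\bar\lambda_k<0$ implies $(\lambda_j)_k<0$ and $a_k^Tx_{j+1}=b_k$.*

**Proof:**

For large $j$ the subproblem is solved by $x_j-s_j=x_{j+1}$. Since the iterates tend to $\bar x$, complementarity gives the first implication. Thus $\lambda_j-\bar\lambda$ is eventually supported on the active rows, and

$$A^T(\lambda_j-\bar\lambda)=g_j-G_js_j-g(\bar x)\to0.$$

Independence of these rows gives $\lambda_j\to\bar\lambda$. The second implication follows, again by complementarity. □

**Remark:**

1. By (8) and (9), the number of damped steps is at most $4\bigl(F(x_0)-F(\bar x)\bigr)/(\delta\mu\rho^2)$. If $M>0$ is a Lipschitz constant for $G$ on all of $\mathbb R^p$, one may take $\rho=(1-2\delta)\mu/M$. The bound then does not involve $\eta$.

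2. The linearity of the constraints entered only through the multipliers. All other assertions of theorems 2.2–2.4 hold, with the same proofs, for any closed convex set $R$.

## 3 A GLM with a Degenerate Restriction

Let $F$ be given by (1), where $d$ is smooth on $\mathbb R$ with $d''>0$, as in logistic and Poisson regression. Assume that the $z_t$ span $\mathbb R^p$ and that the restricted ML-estimate $\bar x$ exists. Then section 2 applies for every feasible $x_0$. The verification is a variant of theorem 2.2 of [Kredler (1996)].

The Hessian $G(x)=\sum_td''(z_t^Tx)\,z_tz_t^T$ is positive definite and locally Lipschitz, so $F$ is strictly convex and $D$ is convex. By compactness there is a $c>0$ with $F(x)\ge F(\bar x)+c$ for all $x\in R$ at distance 1 from $\bar x$. Convexity extends this to

$$F(x)\ge F(\bar x)+c\,\|x-\bar x\|\qquad\text{for } x\in R,\ \|x-\bar x\|\ge1.$$

Hence $D$ is compact, and the extreme eigenvalues of $G$ on $D$ provide $\mu$ and $\eta$.

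As an illustration, take three Poisson counts $y=(4,4,9)$ whose log-means $\beta_i$ are required to be ordered:

$$\min\Bigl\{\sum_{i=1}^3(e^{\beta_i}-y_i\beta_i)\Bigm|\beta_1\le\beta_2\le\beta_3\Bigr\}.$$

The solution is $(\ln4,\ln4,\ln9)$. The first constraint is active there, but the gradient vanishes, so its multiplier is zero. Strict complementarity fails and theorem 2.13 of [Kredler (1996)] does not apply, whereas theorem 2.4 gives quadratic convergence from every feasible starting point. With count data, such ties occur with positive probability.

## 4 Conclusion

Under uniform convexity on the feasible level set, the convergence theory of algorithm SQP follows from testing the optimality condition (6) at two points. Testing at $x_j$, together with Taylor's formula, shows that the damping ends. Testing at $\bar x$ shows that the iterates converge superlinearly, and quadratically if the Hessian is Lipschitz continuous near $\bar x$.

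## References

[Dunn (1980)] Dunn J.C.: Newton's method and the Goldstein step-length rule for constrained minimization problems. SIAM J. Control Optim. **18**, 659–674.

[Karimireddy, Stich & Jaggi (2018)] Karimireddy S.P., Stich S.U. and Jaggi M.: Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

[Kredler (1996)] Kredler Ch.: A SQP-method for linearly constrained maximum likelihood problems. In: Applied Mathematics and Parallel Computing. Festschrift for Klaus Ritter. Physica-Verlag, Heidelberg.

[Lee, Sun & Saunders (2014)] Lee J.D., Sun Y. and Saunders M.A.: Proximal Newton-type methods for minimizing composite functions. SIAM J. Optim. **24**, 1420–1443. arXiv:1206.1623.

[Lee & Wright (2026)] Lee C.-p. and Wright S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

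[Levitin & Polyak (1966)] Levitin E.S. and Polyak B.T.: Constrained minimization methods. USSR Comput. Math. Math. Phys. **6**(5), 1–50.

[Ritter (1982)] Ritter K.: Numerical methods for nonlinear programming problems. In: Korte B. (ed.): Modern Applied Mathematics – Optimization and Operations Research. North-Holland, Amsterdam.

[Robinson (1974)] Robinson S.M.: Perturbed Kuhn-Tucker points and rates of convergence for a class of nonlinear programming algorithms. Mathematical Programming **7**, 1–16.

[Royer & Wright (2018)] Royer C.W. and Wright S.J.: Complexity analysis of second-order line-search algorithms for smooth nonconvex optimization. SIAM J. Optim. **28**, 1448–1477. arXiv:1706.03131.
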